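\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[T1]{fontenc}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Complexity of Regularized Nonconvex Minimax Optimization, Attained by Alternating Gradient-Descent-Ascent with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In nonconvex minimization, a known regularizer does not increase the number of gradient evaluations needed to find a critical point, whether or not it is convex. We show that this principle fails in nonconvex-strongly-concave minimax optimization, and we determine the price of the regularizer. Suppose the smooth part is $L$-smooth with dual condition number $\kappa=L/\mu$, the primal regularizer is $\rho$-weakly convex with $0\le\rho\le\infty$, the initial gap is $\Delta$, and the gradient noise has variance $\sigma^2$. For small $\epsilon$, the optimal complexity of finding an $\epsilon$-critical point is
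$\Theta\big(\frac{\Lambda\Delta}{\epsilon^2}(\sqrt\kappa+\frac{\Lambda\sigma^2}{\mu\epsilon^2})\big)$, where $\Lambda=\min\{L+\rho,\kappa L\}$.
The lower bound holds for all randomized algorithms, even if they know the regularizer completely. The upper bound has no logarithmic factor and is attained by single-loop proximal alternating gradient-descent-ascent (AltGDA) with momentum. In particular, the rates $\sqrt\kappa\epsilon^{-2}$ and $\kappa\epsilon^{-4}$ known for convex regularizers become $\kappa^{3/2}\epsilon^{-2}$ and $\kappa^3\epsilon^{-4}$ for nonconvex ones. This already happens for a unit-norm constraint.
\end{abstract}

\begin{IEEEkeywords}
Minimax optimization, nonconvex regularization, momentum, oracle complexity, lower bound.
\end{IEEEkeywords}

\section{Introduction}
Many robust learning tasks train a nonconvex model against a strongly concave adversary. They take the form $\min_x\max_y f(x,y)+g(x)-h(y)$, where $f$ is a smooth loss that is expensive to differentiate and $g,h$ are simple regularizers or constraints. The standard solver is gradient-descent-ascent (GDA). It finds an $\epsilon$-critical point with $\cO(\kappa^2\epsilon^{-2})$ exact gradients or $\cO(\kappa^3\epsilon^{-4})$ stochastic ones, where $\kappa$ is the condition number of the adversary's problem \cite{lin2020gda}. Chen, Ma and Zhou \cite{cmz} asked how much can be gained by adding momentum to the alternating proximal form of GDA, and they stated the bound $\cO(\kappa^{11/6}\epsilon^{-2})$ for convex regularizers.

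For unregularized or convexly constrained problems the best rates are now known. They are $\sqrt\kappa\epsilon^{-2}$ with exact gradients \cite{lin2020near,zhang2021,li2021,zxs,wu2026} and $\kappa\epsilon^{-4}$ with noisy ones \cite{sapd,zwy,zhou2026}. However, many regularizers used in learning are nonconvex, including the SCAD and MCP sparsity penalties \cite{scad,mcp} and normalization constraints. In minimization this makes no difference to the complexity of the proximal gradient method \cite{abs,xjy}. In minimax optimization, proximal GDA still converges \cite{chen2021}, but the accelerated methods rely on making the primal problem convex. To our knowledge, it was not known whether this is a weakness of those methods or a property of the problem.

This paper shows that it is a property of the problem. It also shows that alternating GDA with momentum is optimal across the whole range from convex to arbitrary regularizers.

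\subsection{Our Contribution}
Let $g$ be $\rho$-weakly convex, where $\rho=\infty$ means that $g$ is arbitrary. Our main result (Corollary~\ref{cor:main}) is that the optimal number of gradient evaluations is
\begin{equation}
\Theta\Big(\frac{\Lambda\Delta}{\epsilon^2}\Big(\sqrt\kappa+\frac{\Lambda\sigma^2}{\mu\epsilon^2}\Big)\Big),\quad \Lambda:=\min\{L+\rho,\kappa L\}. \label{eq:main}
\end{equation}

The principal new part is the lower bound (Theorem~\ref{thm:lower}). Once $\rho\gg L$, it exceeds the existing lower bounds by a factor of up to $\kappa$ with exact gradients and up to $\kappa^2$ with noisy ones. It holds for every randomized algorithm, with unlimited free access to $g$. It also needs no specially designed regularizer. It holds for the indicator of the unit sphere, and for \emph{every} coordinatewise penalty whose weak convexity modulus is $\rho\le c\kappa L$.

The matching upper bounds use one partial gradient estimate and one proximal step per player in each iteration. For arbitrary $g$, we prove that the algorithm of \cite{cmz} attains \eqref{eq:main} with suitable stepsizes (Theorem~\ref{thm:any}). This lowers its exponent from $11/6$ to $3/2$, removes the convexity assumption on $g$, and supplies the stochastic version left open in \cite{cmz}. For weakly convex $g$, we replace its heavy-ball term by a slowly moving anchor (Theorem~\ref{thm:weak}). At $\rho=0$ this gives the known optimal rates, now for general convex regularizers and without inner loops or extragradient steps. Up to logarithmic factors, the exact-gradient upper bounds can also be obtained by standard nested-loop arguments. Table~\ref{tab} gives a comparison.

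Two further results explain the role of momentum. Removing the dual momentum costs a factor $\sqrt\kappa$ (Proposition~\ref{prop:nomom}). Under a box constraint, no deterministic method improves on $\sqrt\kappa\epsilon^{-2}$ even when $f$ is quadratic (Theorem~\ref{thm:quad}).

\begin{table}[t]
\caption{Dependence on $\kappa$ of the $\epsilon^{-2}$ term (exact) and of the $\sigma^2\epsilon^{-4}$ term (noise). Each work uses its own stationarity criterion.}
\label{tab}
\centering\footnotesize
\begin{tabular}{lccc}
\toprule
 & Regularizer $g$ & Exact & Noise\\ \midrule
GDA \cite{lin2020gda} & none & $\cO(\kappa^2)$ & $\cO(\kappa^3)$\\
Proximal-GDA \cite{chen2021} & nonconvex & $\cO(\kappa^6)$ & --\\
Proximal-AltGDAm \cite{cmz} & convex & $\cO(\kappa^{11/6})$ & --\\
Smoothed GDA \cite{yang2022} & none & $\cO(\kappa)$ & $\cO(\kappa^2)$\\
SAPD+ \cite{sapd} & convex & -- & $\cO(\kappa)$\\
MC-EGM \cite{zxs} & convex set & $\cO(\sqrt\kappa)$ & --\\ \midrule
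\textbf{This work} & convex & $\Theta(\sqrt\kappa)$ & $\Theta(\kappa)$\\
\textbf{This work} & modulus $\rho$ & $\Theta(\sqrt\kappa\frac{\Lambda}{L})$ & $\Theta(\kappa\frac{\Lambda^2}{L^2})$\\
\textbf{This work} & nonconvex & $\Theta(\kappa^{3/2})$ & $\Theta(\kappa^3)$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work}
\noindent\textbf{GDA-type algorithms:} Nonconvex regularizers are treated without lower bounds in \cite{chen2021,cohen}. To our recollection, an earlier arXiv version of \cite{cmz} announced the exponent $3/2$, which the later version replaces by $11/6$. Our anchor comes from Smoothed GDA \cite{zhang2020,yang2022}. Accelerating the dual player against an approximate primal best response is the idea of \cite{diag}, where the response is computed by an inner loop. The closest single-loop methods are the projected damped extragradient methods of \cite{zxs,zzxd}. Like \cite{zxs}, we begin with a short phase in which the anchor is fixed. Recent methods for composite problems appear in \cite{ke2026}.

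\noindent\textbf{Lower bounds:} Our construction uses the nonconvex chains and soft projection of \cite{carmon}, the flat-bottomed convex links of \cite{ws}, and the Bernoulli oracle of \cite{arjevani}. Delaying a nonconvex chain by dual chains of length $\sqrt\kappa$ is due to \cite{li2021,zhang2021}. A quadratic lifting of stochastic minimization instances to minimax problems is used in \cite{zwy}, and is close in spirit to the difference-of-convex duality \cite{toland} behind our proof. What we add is a way to turn the curvature of a fixed, known regularizer into a chain that is $\Lambda/L$ times longer, while retaining the full dual delay.

\section{Problem Formulation and Preliminaries}
We study the problem
\begin{equation}
\min_{x\in\R^m}\max_{y\in\R^k}\ F(x,y):=f(x,y)+g(x)-h(y). \tag{P}
\end{equation}
Constraints are included in $g$ and $h$ as indicator functions. Write $\Phi(x):=\max_y\{f(x,y)-h(y)\}$, let $y^*(x)$ be the maximizer, and put $\Psi:=\Phi+g$.

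\begin{assum}\label{as}
Problem $\mathrm{(P)}$ and the initial point satisfy:
\begin{enumerate}
\item $\nabla f$ is $L$-Lipschitz, and $f(x,\cdot)$ is $\mu$-strongly concave for every $x$;
\item $g$ and $h$ are proper and closed, $h$ is convex, and $g+\frac\rho2\|\cdot\|^2$ is convex (no condition if $\rho=\infty$);
\item $\Psi(x_0)-\inf\Psi\le\Delta$ and $\Psi(x_0)-F(x_0,y_0)\le\Delta$.
\end{enumerate}
\end{assum}

We write $\kappa=L/\mu$, and $\nabla_1,\nabla_2$ for the partial gradients. The letters $c,C,\kappa_0$ denote positive absolute constants, and $c,C$ may change between occurrences. The following fact is standard.

\begin{proposition}[\cite{lin2020gda,chen2021}]\label{prop:phi}
The map $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_1f(x,y^*(x))$ is $2\kappa L$-Lipschitz.
\end{proposition}

Our \textbf{convergence criterion} is
\[
\cS(x):=\mathrm{dist}\big(0,\nabla\Phi(x)+\partial g(x)\big)\le\epsilon,
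\]
where $\partial$ is the Fr\'echet subdifferential. For convex $g$, $\cS(x)$ bounds the norm of the proximal gradient mapping used in \cite{cmz}.

An algorithm knows $g$, $h$ and all problem constants. It accesses $f$ through an oracle that returns, at any point, an unbiased estimate of $\nabla f$ with variance at most $\sigma^2$, using fresh randomness at each call. Exact gradients correspond to $\sigma=0$. The \emph{optimal complexity} is the smallest budget of oracle calls with which some randomized algorithm guarantees $\E\,\cS(\hat x)\le\epsilon$ for all such instances and oracles, in all dimensions.

\section{Proximal Alternating GDA with Momentum}
Algorithm~\ref{alg} has two options for the descent step. Option I is the proximal-AltGDAm method of \cite{cmz}, which starts the step from a heavy-ball extrapolation. Option II starts it from an anchor $z_t$, a moving average of the past iterates. Both use Nesterov's momentum \cite{nesterov} in the ascent step. Each $\widehat\nabla$ is the average of a fresh minibatch of $b$ oracle calls, so its variance is at most $s^2:=\sigma^2/b$.

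\begin{algorithm}[t]
\caption{Proximal AltGDA with momentum}\label{alg}
\textbf{Input:} $x_{-1}=z_0=x_0$ and $y_{-1}=y_0$.\\
\textbf{For} $t=0,1,\ldots$, set $\widetilde y_t=y_t+\gamma(y_t-y_{t-1})$ and do:\\[2pt]
\emph{Descent, Option I (heavy ball):}
\[
x_{t+1}\in\prox{\eta_xg}\big(x_t+\beta(x_t-x_{t-1})-\eta_x\widehat\nabla_1f(x_t,y_t)\big).
\]
\emph{Descent, Option II (anchor):}
\begin{align*}
x_{t+1}&=\prox{\eta_xg}\big(z_t-\eta_x\widehat\nabla_1f(x_t,\widetilde y_t)\big),\\
z_{t+1}&=z_t+\theta_t(x_{t+1}-z_t).
\end{align*}
\emph{Ascent:}
\[
y_{t+1}=\prox{\eta_yh}\big(\widetilde y_t+\eta_y\widehat\nabla_2f(x_{t+1},\widetilde y_t)\big).
\]
\end{algorithm}

Unless stated otherwise, the dual parameters are
\[
\eta_y=\frac1{4L},\qquad \alpha=\frac1{2\sqrt\kappa},\qquad \gamma=\frac{1-\alpha}{1+\alpha}.
\]
We write $\ell=1/\eta_x$ and $v_t=y_{t-1}+(y_t-y_{t-1})/\alpha$. The proximal set in Option I is nonempty whenever $\ell>2\kappa L$, because $g\ge\inf\Psi-\Phi$. Any measurable selection from it may be used.

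\section{Convergence and Computation Complexity}
The dual player faces a different function at every iteration. We therefore start from the one-step form of Nesterov's estimate, which is valid for any comparison point.

\begin{proposition}\label{prop:dual}
Let $u\in\mathrm{dom}\,h$ be determined before the ascent minibatch of iteration $t$ is drawn. Taking expectation over that minibatch,
\begin{align*}
&\E\Big[F(x_{t+1},y_{t+1})-\tfrac\mu2\|v_{t+1}-u\|^2-L\|y_{t+1}-\widetilde y_t\|^2\Big]\\
&\quad\ge(1-\alpha)\Big[F(x_{t+1},y_t)-\tfrac\mu2\|v_t-u\|^2\Big]\\
&\qquad+\alpha F(x_{t+1},u)-\tfrac{s^2}{2L}.
\end{align*}
\end{proposition}

For an arbitrary regularizer we take $u=y^*(x_{t+1})$. Then the dual error contracts at the accelerated rate, up to a term of order $\kappa^{3/2}L\|x_{t+1}-x_t\|^2$. This determines the primal stepsize.

\begin{thm}[Arbitrary regularizers]\label{thm:any}
Let Assumption~\ref{as} hold with $\rho=\infty$, and let $\epsilon^2\le L\Delta$. Run Option I with $\ell=128\kappa^{3/2}L$, $0\le\beta\le\frac14$, and
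\[
T=\Big\lceil\frac{C\kappa^{3/2}L\Delta}{\epsilon^2}\Big\rceil,\qquad b=\Big\lceil1+\frac{C\kappa^{3/2}\sigma^2}{\epsilon^2}\Big\rceil.
\]
A uniformly chosen $\hat x\in\{x_1,\ldots,x_T\}$ satisfies $\E\,\cS(\hat x)^2\le\epsilon^2$. The number of oracle calls is
$\cO(\kappa^{3/2}L\Delta\epsilon^{-2}+\kappa^3L\Delta\sigma^2\epsilon^{-4})$.
\end{thm}

When $\rho<\infty$, we take $\ell=16(L+\rho)$. The function $F_z(x,y):=F(x,y)+\frac\ell2\|x-z\|^2$ is then $\frac\ell2$-strongly convex in $x$. Let $(x_z^*,y_z^*)$ be its saddle point, $e(z)$ its saddle value, and $D_z(y):=\min_xF_z(x,y)$. We measure the tracking error by
\begin{align*}
W_t(z):={}&\big[e(z)-D_z(y_t)\big]+\tfrac\mu2\|v_t-y_z^*\|^2\\
&+\big[F_z(x_t,y_t)-D_z(y_t)\big].
\end{align*}

\begin{proposition}\label{prop:anchor}
Let $r_t=\nabla_1f(x_{t+1},y_{t+1})-\widehat\nabla_1f(x_t,\widetilde y_t)$. Under Option II with $\ell=16(L+\rho)$,
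\begin{align}
&\E\Big[W_{t+1}(z_t)+\frac{\alpha\ell}4\|x_{t+1}-x^*_{z_t}\|^2+\frac{\|r_t\|^2}{4L}\Big]\nonumber\\
&\qquad\le(1-\alpha)\E W_t(z_t)+\frac{2s^2}L. \label{eq:contract}
\end{align}
Moreover, $z\mapsto\sqrt{W_t(z)}$ is $\sqrt{3\ell}$-Lipschitz.
\end{proposition}

Thus a single primal step responds accurately enough to preserve the dual acceleration. The Lipschitz estimate allows the anchor to move at a rate of order $\alpha$.

\begin{thm}[Weakly convex regularizers]\label{thm:weak}
Let Assumption~\ref{as} hold with $\rho<\infty$, and let $\epsilon^2\le L\Delta$. Put $\ell=16(L+\rho)$, $t_0=\lceil2\alpha^{-1}\log(4\kappa)\rceil$ and $T=\lceil C\sqrt\kappa\,\ell\Delta/\epsilon^2\rceil$. Draw $t_1$ uniformly from $\{t_0,\ldots,t_0+T-1\}$. Run Option II with $\theta_t=\alpha/32$ for $t_0\le t<t_1$ and $\theta_t=0$ otherwise. Use $b=\lceil1+C\sqrt\kappa\,\ell\sigma^2/(L\epsilon^2)\rceil$ for $t<t_1$, and replace $\sqrt\kappa$ by $\kappa^{5/2}$ in this formula for $t\ge t_1$. Then $\hat x=x_{t_1+t_0+1}$ satisfies $\E\,\cS(\hat x)^2\le\epsilon^2$, and the number of oracle calls is of order at most
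\[
\Big(\frac{\ell\Delta}{\epsilon^2}+\log2\kappa\Big)\sqrt\kappa+\Big(\frac{\ell\Delta}{\epsilon^2}+\kappa^2\log2\kappa\Big)\frac{\ell\sigma^2}{\mu\epsilon^2}.
\]
\end{thm}

\textbf{Remark 1.} We do not use the tracking bound in \cite[Proposition 3]{cmz}. Its weights would make $\|y_t-y^*(x_t)\|$ decay geometrically at a rate independent of $\eta_x$, which fails for $f=xy-\mu y^2/2$ when $\eta_x$ is small.

\section{Lower Bounds and Optimality}
We say that a proper closed function $\psi:\R\to\R\cup\{+\infty\}$ has \emph{modulus} $\rho\ge0$ if $\psi+\frac\rho2(\cdot)^2$ is convex but not strongly convex. The $\ell_1$ penalty has modulus $0$, and the MCP penalties realize every positive modulus.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\kappa\ge\kappa_0$, $\sigma\ge0$ and $\epsilon^2\le cL\Delta$. Take $h=0$ and either of the following regularizers:
\begin{enumerate}
\item[(a)] $g(x)=\sum_l\psi(x^{(l)})$, where $\psi$ is any function of modulus $\rho\le c\kappa L$; here $\Lambda=L+\rho$;
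\item[(b)] the indicator of the unit sphere, provided $\Delta\le\kappa L$; here $\Lambda=\kappa L$.
\end{enumerate}
For every randomized algorithm that makes at most
\[
c\,\frac{\Lambda\Delta}{\epsilon^2}\Big(\sqrt\kappa+\frac{\Lambda\sigma^2}{\mu\epsilon^2}\Big)
\]
oracle calls, there are an instance satisfying Assumption~\ref{as} with these regularizers and an admissible oracle such that $\E\,\cS(\hat x)>\epsilon$.
\end{thm}

The mechanism is as follows. The maximization can add curvature of order $\kappa L$ to $\Phi$, but only with a positive sign. Accelerated methods exploit this sign. A nonconvex regularizer can cancel the known part of that curvature and leave an unknown remainder of either sign and of size $\Lambda$. This makes room for $\Lambda\Delta/\epsilon^2$ successive stages. Passing each stage requires solving a new dual problem to accuracy $\epsilon^2/\Lambda$, which costs the second factor in the bound.

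\begin{coro}[Optimal complexity]\label{cor:main}
Let $\kappa\ge\kappa_0$, $0\le\rho\le\infty$, $\sigma\ge0$ and $\epsilon^2\le cL\Delta/\kappa^3$. The optimal complexity under Assumption~\ref{as} is given by \eqref{eq:main}, and Algorithm~\ref{alg} attains it. If $\sigma=0$, it suffices that $\epsilon^2\le cL\Delta/\log\kappa$.
\end{coro}

Indeed, the upper bound is Theorem~\ref{thm:weak} if $L+\rho\le\kappa L$ and Theorem~\ref{thm:any} otherwise. The lower bound is Theorem~\ref{thm:lower}(a) for a penalty of modulus $\min\{\rho,c\kappa L\}$.

\textbf{Remark 2.} In case (b) the best responses form a bounded set, so $h$ may also be the indicator of a sufficiently large ball. The hard instance has a large gradient component normal to the sphere. The theorem therefore does not contradict Riemannian bounds whose constants depend on a bound for $\|\nabla_1f\|$.

The next result shows that the dual momentum is needed for the optimality of Algorithm~\ref{alg}.

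\begin{proposition}\label{prop:nomom}
Let $\sigma=0$, $\kappa\ge\kappa_0$, $\rho\le c\kappa L$ and $\epsilon^2\le cL\Delta$. There is an instance on which Algorithm~\ref{alg} with $\gamma=0$, $\eta_y\le2/L$ and $\eta_x\rho<1$ needs $\Omega(\kappa\Lambda\Delta\epsilon^{-2})$ iterations to reach $\cS(x_t)\le\epsilon$. This holds for both options and all $\beta,\theta_t$.
\end{proposition}

Finally, in unconstrained minimization, momentum improves $\epsilon^{-2}$ to $\epsilon^{-7/4}$ when the Hessian is Lipschitz \cite{guilty,lilin}. For deterministic methods, one convex constraint removes any such gain.

\begin{thm}[Quadratic objectives]\label{thm:quad}
Let $\sigma=0$, $\kappa\ge\kappa_0$ and $\epsilon^2\le cL\Delta$. Every deterministic algorithm needs $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ oracle calls on some instance in which $f$ is quadratic, $h=0$, and $g$ is the indicator of a cube $[0,r]^m$. Here $r=\Theta(\epsilon/L)$, and the dimensions are polynomial in $\kappa$ and $L\Delta/\epsilon^2$.
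\end{thm}

\section{Conclusion}
We determined, up to absolute constants, the gradient complexity of regularized nonconvex-strongly-concave minimax optimization with exact or noisy gradients. It depends on the curvature of the regularizer even when the regularizer is fully known, and proximal AltGDA with momentum attains it. Our lower bound concerns critical points of $\Phi+g$ and uses a large dual domain. We leave open the optimal rates for a small dual domain and for the weaker criterion of game stationarity, as well as a randomized version of Theorem~\ref{thm:quad}.

\newpage
\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:dual}}
Let $\xi$ be the error of the ascent gradient estimate. Define the concave function
\[
l(y)=f(x_{t+1},\widetilde y_t)+\inner{\nabla_2f(x_{t+1},\widetilde y_t)}{y-\widetilde y_t}+g(x_{t+1})-h(y).
\]
It satisfies $F(x_{t+1},y)+\frac\mu2\|y-\widetilde y_t\|^2\le l(y)\le F(x_{t+1},y)+\frac L2\|y-\widetilde y_t\|^2$. The point $y_{t+1}$ maximizes the $4L$-strongly concave function $l(y)+\inner{\xi}{y-\widetilde y_t}-2L\|y-\widetilde y_t\|^2$. Compare it with $w=(1-\alpha)y_t+\alpha u$, and use $\inner{\xi}{y_{t+1}-\widetilde y_t}\le\frac{\|\xi\|^2}{2L}+\frac L2\|y_{t+1}-\widetilde y_t\|^2$. This gives
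\begin{equation}
F(x_{t+1},y_{t+1})-L\|y_{t+1}-\widetilde y_t\|^2+\frac{\|\xi\|^2}{2L}\ge l(w)+\inner{\xi}{w-\widetilde y_t}-2L\|w-\widetilde y_t\|^2+2L\|w-y_{t+1}\|^2. \label{eq:A}
\end{equation}
We have $(1+\alpha)\widetilde y_t=y_t+\alpha v_t$. Hence $w-y_{t+1}=\alpha(u-v_{t+1})$ and $w-\widetilde y_t=\alpha\big(u-(1-\alpha)v_t-\alpha\widetilde y_t\big)$. Since $2L\alpha^2=\mu/2$,
\begin{align*}
2L\|w-y_{t+1}\|^2&=\tfrac\mu2\|u-v_{t+1}\|^2,\qquad 2L\|w-\widetilde y_t\|^2\le(1-\alpha)\tfrac\mu2\|u-v_t\|^2+\alpha\tfrac\mu2\|u-\widetilde y_t\|^2,\\
l(w)&\ge(1-\alpha)F(x_{t+1},y_t)+\alpha F(x_{t+1},u)+\alpha\tfrac\mu2\|u-\widetilde y_t\|^2.
\end{align*}
Substitute these into \eqref{eq:A}. The term $\inner{\xi}{w-\widetilde y_t}$ has mean zero, which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:any}}
We repeatedly use the following fact, obtained by differentiating $\sqrt{\phi+\delta}$ and letting $\delta\downarrow0$:
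\begin{equation}
\text{if $\phi\ge0$ is $C^1$ and $\|\nabla\phi\|^2\le4B\phi$, then $\sqrt\phi$ is $\sqrt B$-Lipschitz.} \label{eq:sqrt}
\end{equation}

\emph{Dual tracking.} Let $G(x,y)=\Phi(x)-f(x,y)+h(y)$, so that $G(x,y)\ge\frac\mu2\|y-y^*(x)\|^2$. By Proposition~\ref{prop:phi},
\begin{equation}
\|\nabla_1G(x,y)\|^2=\|\nabla\Phi(x)-\nabla_1f(x,y)\|^2\le2\kappa L\,G(x,y). \label{eq:G}
\end{equation}
Thus $\sqrt{G(\cdot,y)}$ and $\sqrt{\mu/2}\,y^*(\cdot)$ are both $\sqrt{\kappa L/2}$-Lipschitz. Consequently, the square root of $V_t(x):=G(x,y_t)+\frac\mu2\|v_t-y^*(x)\|^2$ is $\sqrt{\kappa L}$-Lipschitz. Write $V_t=V_t(x_t)$ and $d_t=\|x_{t+1}-x_t\|$. Proposition~\ref{prop:dual} with $u=y^*(x_{t+1})$ and Young's inequality give
\begin{equation}
\E V_{t+1}\le(1-\alpha)\E V_t(x_{t+1})+\frac{s^2}{2L}\le\Big(1-\frac\alpha2\Big)\E V_t+\frac{2\kappa L}\alpha\E d_t^2+\frac{s^2}{2L}. \label{eq:track}
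\end{equation}

\emph{Primal descent.} Let $\xi_t=\nabla\Phi(x_t)-\widehat\nabla_1f(x_t,y_t)$. By \eqref{eq:G}, $\E\|\xi_t\|^2\le2\kappa L\,\E V_t+s^2$. Comparing $x_{t+1}$ with $x_t$ in the proximal problem, which needs no convexity, gives
\[
g(x_{t+1})+\inner{\widehat\nabla_1f(x_t,y_t)}{x_{t+1}-x_t}+\tfrac\ell2d_t^2\le g(x_t)+\ell\beta d_td_{t-1}.
\]
Add the smoothness inequality for $\Phi$, and use $\ell\beta d_td_{t-1}\le\frac\ell8(d_t^2+d_{t-1}^2)$ and $\|\xi_t\|d_t\le\frac\ell8d_t^2+\frac2\ell\|\xi_t\|^2$. We obtain
\begin{equation}
\Psi(x_{t+1})+\tfrac\ell8d_t^2\le\Psi(x_t)+\tfrac\ell8d_{t-1}^2-\big(\tfrac\ell8-\kappa L\big)d_t^2+\tfrac2\ell\|\xi_t\|^2. \label{eq:desc}
\end{equation}
Our stepsize is $\ell=64\kappa L/\alpha$. Add \eqref{eq:track} and \eqref{eq:desc}, telescope, and use $V_0\le2\Delta$ and $d_{-1}=0$. This yields
\[
\sum_{t<T}\E\Big[\frac\ell{16}d_t^2+\frac\alpha4V_t\Big]\le3\Delta+\frac{Ts^2}L.
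\]
The optimality condition of the proximal step shows that $\cS(x_{t+1})\le(\ell+2\kappa L)d_t+\frac\ell4d_{t-1}+\|\xi_t\|$. Since $2\kappa L=\alpha\ell/32$,
\[
\frac1T\sum_{t<T}\E\,\cS(x_{t+1})^2\le C\ell\Big(\frac\Delta T+\frac{s^2}L\Big).
\]
The stated $T$ and $b$ make this at most $\epsilon^2$. The algorithm uses $2Tb$ oracle calls. \qed

\section{Proof of Proposition~\ref{prop:anchor}}
Let $x_z(y)$ minimize $F_z(\cdot,y)$. Put $\delta_z(x,y)=F_z(x,y)-D_z(y)$ and $\Gamma_z(y)=e(z)-D_z(y)$. Strong convexity in $x$, strong concavity of $D_z$, and $F_z(x_z^*,y)\le e(z)$ give
\begin{equation}
\delta_z(x,y)\ge\tfrac\ell4\|x-x_z(y)\|^2,\qquad \Gamma_z(y)\ge\max\big\{\tfrac\ell4\|x_z^*-x_z(y)\|^2,\ \tfrac\mu2\|y-y_z^*\|^2\big\}. \label{eq:growth}
\end{equation}
Fix $z=z_t$, and apply Proposition~\ref{prop:dual} with $u=y_z^*$. We may replace $F$ by $F_z$ there, since this adds the same quantity to both sides. Substituting $F_z=e(z)-\Gamma_z+\delta_z$ gives
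\begin{align}
\E W_{t+1}(z)\le\E\Big[&(1-\alpha)W_t(z)+2\delta_z(x_{t+1},y_{t+1})-\alpha\delta_z(x_{t+1},y_z^*)\nonumber\\
&-(1-\alpha)\big(\delta_z(x_{t+1},y_t)+\delta_z(x_t,y_t)\big)-L\|y_{t+1}-\widetilde y_t\|^2\Big]+\frac{s^2}{2L}. \label{eq:C}
\end{align}
The optimality condition of the descent step says that $r_t$ is a subgradient of $F_z(\cdot,y_{t+1})$ at $x_{t+1}$. Hence $2\delta_z(x_{t+1},y_{t+1})\le2\|r_t\|^2/\ell\le\|r_t\|^2/(8L)$. By \eqref{eq:growth} and $\alpha\le\frac12$,
\[
(1-\alpha)\big(\delta_z(x_{t+1},y_t)+\delta_z(x_t,y_t)\big)\ge\tfrac\ell{16}\|x_{t+1}-x_t\|^2\ge L\|x_{t+1}-x_t\|^2.
\]
Smoothness gives $\E\|r_t\|^2\le2L^2\E\big[\|x_{t+1}-x_t\|^2+\|y_{t+1}-\widetilde y_t\|^2\big]+2s^2$. So the two negative terms in the second line of \eqref{eq:C} contribute at most $-\E\|r_t\|^2/(2L)+s^2/L$. Finally, $\delta_z(x_{t+1},y_z^*)\ge\frac\ell4\|x_{t+1}-x_z^*\|^2$. This proves \eqref{eq:contract}.

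As functions of $z$, both $e(z)$ and $D_z(y)$ are Moreau envelopes of $(L+\rho)$-weakly convex functions. Therefore
\[
\nabla_z\Gamma_z(y)=\ell\big(x_z(y)-x_z^*\big),\qquad \nabla_z\delta_z(x,y)=\ell\big(x_z(y)-x\big).
\]
By \eqref{eq:sqrt} and \eqref{eq:growth}, $\sqrt{\Gamma_z}$ and $\sqrt{\delta_z}$ are $\sqrt\ell$-Lipschitz in $z$. Since $\Gamma_z(y_z^*)=0$, we also have $\sqrt{\mu/2}\,\|y_z^*-y_{z'}^*\|\le\sqrt{\Gamma_{z'}(y_z^*)}\le\sqrt\ell\,\|z-z'\|$. Thus $W_t$ is a sum of three squares of $\sqrt\ell$-Lipschitz functions. \qed

\section{Proof of Theorem~\ref{thm:weak}}
Write $W_t=W_t(z_t)$. Let $s^2=cL\alpha\epsilon^2/\ell$ with $c$ small. The batch sizes make the variance at most $s^2$ before time $t_1$, and at most $s^2/\kappa^2$ afterwards.

\emph{Initial phase.} By \eqref{eq:sqrt} and \eqref{eq:G}, $G(x,y_0)\le2\Delta+\kappa L\|x-x_0\|^2$. Since $F=\Psi-G$,
\[
F(x,y_0)\ge F(x_0,y_0)-3\Delta-\kappa L\|x-x_0\|^2.
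\]
Let $\delta=\delta_{x_0}(x_0,y_0)$ and $x=x_0+(x_{x_0}(y_0)-x_0)/\kappa$. Convexity of $F_{x_0}(\cdot,y_0)$ gives $F(x,y_0)\le F(x_0,y_0)-\delta/\kappa$, and \eqref{eq:growth} gives $\kappa L\|x-x_0\|^2\le\delta/(4\kappa)$. Hence $\delta\le4\kappa\Delta$. Also $\Gamma_{x_0}(y_0)\le\Delta+\delta$, because $e(x_0)\le\Psi(x_0)$. It follows that $W_0\le2\Gamma_{x_0}(y_0)+\delta\le14\kappa\Delta$. As $(1-\alpha)^{t_0}\le1/(16\kappa^2)$, inequality \eqref{eq:contract} yields
\[
\E W_{t_0}\le\Delta+\frac{2s^2}{\alpha L}.
\]

\emph{Moving phase.} Consider the run with $\theta_t=\theta=\alpha/32$ for all $t\ge t_0$. It agrees with the algorithm up to time $t_1$. The Lipschitz estimate in Proposition~\ref{prop:anchor} gives
\[
W_{t+1}\le\big(1+\tfrac\alpha2\big)W_{t+1}(z_t)+\tfrac{8\ell}\alpha\|z_{t+1}-z_t\|^2=\big(1+\tfrac\alpha2\big)W_{t+1}(z_t)+\tfrac{\ell\theta}4\|x_{t+1}-z_t\|^2.
\]
Expanding the square in $e(z_{t+1})\le\Psi(x_{z_t}^*)+\frac\ell2\|x_{z_t}^*-z_{t+1}\|^2$ gives
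\[
e(z_{t+1})\le e(z_t)-\tfrac{\ell\theta}2\|x_{z_t}^*-z_t\|^2+\tfrac{\ell\theta}2\|x_{t+1}-x_{z_t}^*\|^2-\tfrac{\ell\theta}4\|x_{t+1}-z_t\|^2.
\]
Add these two inequalities and apply \eqref{eq:contract}:
\[
\E\big[e(z_{t+1})+W_{t+1}\big]\le\E\big[e(z_t)+W_t\big]-\frac\alpha{64}\E\big[W_t+\ell\|x_{z_t}^*-z_t\|^2\big]+\frac{3s^2}L.
\]
Now telescope, using $e\ge\inf\Psi$ and $T\ge1/\alpha$. We obtain
\begin{equation}
\E\big[\ell W_{t_1}+\ell^2\|x_{z_{t_1}}^*-z_{t_1}\|^2\big]\le\frac{64\ell}\alpha\Big(\frac{2\Delta}T+\frac{5s^2}L\Big)=:\mathcal E. \label{eq:E}
\end{equation}

\emph{Final phase.} The anchor now stays at $z=z_{t_1}$. At $t=t_1+t_0$, inequality \eqref{eq:contract} gives
\[
\E\Big[W_{t+1}+\frac{\|r_t\|^2}{4L}\Big]\le\frac{\E W_{t_1}}{16\kappa^2}+\frac{2s^2}{\alpha L\kappa^2}\le\frac{\mathcal E}{\ell\kappa^2}.
\]
The proximal optimality condition and the identity $y_z^*=y^*(x_z^*)$ imply
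\begin{align*}
\cS(x_{t+1})&\le\ell\|x_{t+1}-z\|+\|r_t\|+L\|y_{t+1}-y^*(x_{t+1})\|\\
&\le\ell\|x_z^*-z\|+(\ell+\kappa L)\|x_{t+1}-x_z^*\|+\|r_t\|+L\|y_{t+1}-y_z^*\|.
\end{align*}
By \eqref{eq:growth}, $\|x_{t+1}-x_z^*\|^2\le8W_{t+1}/\ell$ and $\|y_{t+1}-y_z^*\|^2\le2W_{t+1}/\mu$. Hence $\E\,\cS(\hat x)^2\le C\mathcal E$, which is at most $\epsilon^2$ by \eqref{eq:E} and the choice of $T$ and $s$. Counting the oracle calls in the three phases gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}
We construct the instance in normalized units and rescale it in the last step.

\subsection{The hard function}
Fix the following smooth scalar functions and constant.
\begin{itemize}
\item $\chi:\R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
\item $\omega:\R\to[0,\bar\omega]$ is nonincreasing, $\omega'$ has compact support, $\omega'=-1$ on $[-50,50]$, and $|\omega''|\le10^{-3}$.
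\item $\varpi\in(0,1]$ satisfies $\varpi\bar\omega\|\chi''\|_\infty\le1/20$.
\item $\varphi:[0,\infty)\to[0,2]$ is concave, with $\varphi(r)=r$ on $[0,1]$ and $\varphi=2$ on $[3,\infty)$.
\end{itemize}
Let $n\ge1$, $K\ge2$ and $M$ be integers. Let $R=C_1nK^2$, where $C_1$ is a sufficiently large absolute constant. Define the soft projection $\Pi$ and the scalar $N$ by
\[
\Pi(v)=R\,\varphi(\|v\|/R)\,\frac v{\|v\|}=\frac v{N(v)}.
\]
Then $N=1$ on the ball of radius $R$. In every dimension,
\[
\|\Pi\|\le2R,\quad \|D\Pi\|\le1,\quad \|D^2\Pi\|\le C/R,\quad \|\nabla N\|\le C/R,\quad \|v\|\,\|\nabla^2N(v)\|\le C/R.
\]

The primal variable is $x=(x_i)$ and the dual variable is $y=(p,q)$, with $p=(p_i)$ and $q=(q_{ij})$. Here $1\le i\le n$, $0\le j\le K$, and every block lies in $\R^M$. Draw \emph{hidden vectors} $a_i,b_{ij}$ independently and uniformly from $\{\pm M^{-1/2}\}^M$. Put
\[
u_0=2,\qquad u_i=\inner{a_i}{p_i},\qquad w_{ij}=c_j\inner{b_{ij}}{q_{ij}},\qquad c_0=c_K=1,\quad c_j=\sqrt K\ \ (0<j<K).
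\]
Let $\bar u_i,\bar w_{ij}$ be the same quantities computed from $\Pi(p),\Pi(q)$, with $\bar u_0=2$. Define
\begin{align}
E(q)&=\frac K2\sum_{i=1}^n\sum_{j=0}^{K-1}\Big(w_{ij}-w_{i,j+1}-\frac{N(q)}K\Big)_+^2,\nonumber\\
I(p,q)&=\sum_{i=1}^n\Big[\varpi\chi(\bar w_{iK})\omega(\bar u_i)-50\chi(\bar u_{i-1})\omega(\bar w_{i0})+50\chi(-\bar u_{i-1})\big(\bar\omega-\omega(\bar w_{i0})\big)\Big],\nonumber\\
\hat f(x,y)&=\inner xp-\frac A2\|p\|^2-\frac12\|q\|^2-E(q)+I(p,q). \label{eq:hard}
\end{align}
We call $\varpi\chi(\bar w_{iK})\omega(\bar u_i)$ the $i$th \emph{output term}.

We now choose $A$. Each variable occurs in a bounded number of terms of $I$. Hence $|I|\le Cn$, $\|\nabla I\|\le C\sqrt n$, and the Hessian of $I$ in the orthonormal coordinates $(\bar u_i,\bar w_{i0},\bar w_{iK})$ has norm at most $C$. Its $\bar w\bar w$ block is diagonal, with entries at most $1/20$ in absolute value. Composition with $\Pi$ adds a term of norm at most $C\sqrt n/R$. By Young's inequality, there is an absolute constant $A\ge2$, independent of all large $C_1$, such that
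\[
\big|\nabla^2I[(p',q'),(p',q')]\big|\le(A-1)\|p'\|^2+\tfrac14\|q'\|^2.
\]
Next write $\zeta_{ij}=w_{ij}-w_{i,j+1}-N/K$. The gradient of $E$ is locally Lipschitz, and almost everywhere
\[
\nabla^2E=K\sum_{\zeta_{ij}>0}\nabla\zeta_{ij}\nabla\zeta_{ij}^\top-\sum_{i,j}(\zeta_{ij})_+\nabla^2N.
\]
The first sum is positive semidefinite with norm at most $8K^2+Cn/R^2$. The second has norm at most $CnK^{3/2}/R\le\frac14$, since $(\zeta_{ij})_+\le2\sqrt K\|q\|$. Therefore
\begin{equation}
\hat f(x,\cdot)\text{ is $\tfrac12$-strongly concave and $(2A+11K^2)$-smooth.} \label{eq:curv}
\end{equation}
Let $\hat\Phi(x)=\max_y\hat f(x,y)$. We have $E\ge0=E(0)$, and the maximizer $(p,q)$ is stationary in $p$. Hence
\begin{equation}
\Big|\hat\Phi(x)-\frac{\|x\|^2}{2A}\Big|\le Cn,\qquad \nabla\hat\Phi(x)=p=\frac{x+\nabla_pI}A. \label{eq:hatphi}
\end{equation}
From now on we fix the absolute constant $\varsigma=\varpi/(10A^2)$.

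\subsection{Near-critical points reveal the last hidden vector}
Let $\|x\|\le R/2$, and let $(p,q)$ be the maximizer at $x$. By \eqref{eq:hatphi}, $\|p\|<R$. The point $q$ maximizes a $\frac12$-strongly concave function whose gradient at $0$ has norm at most $C\sqrt n$, so $\|q\|<R$ as well. Thus $\Pi$ is the identity and $N=1$ near these points. It follows that $\nabla_{p_i}I=-\lambda_ia_i$, where
\begin{equation}
\lambda_i=-\varpi\chi(w_{iK})\omega'(u_i)+50\chi'(u_i)\omega(w_{i+1,0})+50\chi'(-u_i)\big(\bar\omega-\omega(w_{i+1,0})\big)\in[0,C]. \label{eq:lambda}
\end{equation}
All three terms are nonnegative, and the last two are absent when $i=n$. Write $X_i=\inner{a_i}{x_i}$.

\medskip\noindent\textbf{Claim.} \emph{Suppose $\|x\|\le R/2$, and some real $\varsigma'$ with $\varsigma/2\le|\varsigma'|\le2\varsigma$ satisfies $|\varsigma'X_i-\lambda_i/A|\le\varsigma/2$ for all $i$. Then $|X_n|\ge1$.}

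\begin{proof}
We first show that $|u_{i-1}|\ge2$ implies $w_{iK}\ge2$. Drop the index $i$ and put $\tau_j=K(w_j-w_{j+1}-1/K)_+$. Stationarity in $q$ gives
\[
w_0+\tau_0=-50\omega'(w_0),\qquad \tau_{j-1}=\tau_j+w_j/K\quad(0<j<K),\qquad w_K\ge\tau_{K-1}.
\]
At an index $j$ that minimizes $w_j$, either $j=K$ or $\tau_j=0$. The corresponding relation shows that all $w_j\ge0$.

Suppose $w_K<2$, and let $m_j=\max\{w_j,1+\tau_{j-1}\}$ for $1\le j\le K$. Then $m_K\le3$. Moreover, $w_j\le w_{j+1}+(1+\tau_j)/K\le(1+1/K)m_{j+1}$, and hence $m_j\le(1+2/K)m_{j+1}$. Thus $w_0,\tau_0\le3\exp(2)<23$. But then $\omega'(w_0)=-1$, so $w_0+\tau_0=50$, a contradiction.

Next, the hypothesis gives $\lambda_i\le2A\varsigma(|X_i|+1)\le(|X_i|+1)/4$. By \eqref{eq:hatphi}, $Au_i=X_i-\lambda_i$. Therefore
\begin{equation}
\tfrac34|X_i|-\tfrac14\le A|u_i|\le\tfrac54|X_i|+\tfrac14. \label{eq:uX}
\end{equation}
Suppose $|u_{i-1}|\ge2$ and $|u_i|<2$. Then $|X_i|\le3A$, so $\lambda_i\le8A^2\varsigma<\varpi$. On the other hand, $w_{iK}\ge2$ and \eqref{eq:lambda} give $\lambda_i\ge\varpi$. This is impossible. Since $u_0=2$, induction yields $|u_n|\ge2$, and \eqref{eq:uX} gives $|X_n|\ge1$.
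\end{proof}

\subsection{Inserting the regularizer}
For each of the two cases we define a normalized problem whose two initial gaps are at most $Cn$, and show that
\begin{equation}
\cS\le\varsigma/8\quad\Longrightarrow\quad \|x\|\le R/2\ \text{ and }\ |\inner{a_n}{x_n}|\ge1. \label{eq:barrier}
\end{equation}

\emph{Case (a).} Let $\vartheta$ be a small absolute constant. Let $\hat\psi$ be closed and convex, with minimum $\hat\psi(0)=0$. Assume there is $r_0>0$ such that $|\zeta|\le\vartheta|r|$ whenever $\zeta\in\partial\hat\psi(r)$ and $|r|\le r_0$. Consider
\begin{equation}
\hat F(x,y)=\hat f(x,y)-\frac12\Big(\frac1A-\varsigma\Big)\|x\|^2+\sum_l\hat\psi(x^{(l)}), \label{eq:Fa}
\end{equation}
started at the origin. By \eqref{eq:hatphi}, both initial gaps are at most $Cn$. Every subgradient of $\max_y\hat F$ has the form
\[
\xi=\varsigma x+\zeta+\nabla_pI/A,\qquad \zeta^{(l)}\in\partial\hat\psi(x^{(l)}),\qquad \zeta^{(l)}x^{(l)}\ge0.
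\]
Suppose $\|\xi\|\le\varsigma/8$. Taking the inner product with $x$ gives $\|x\|\le C\sqrt n\le R/2$. So \eqref{eq:lambda} applies, and every coordinate satisfies
\[
\varsigma|x^{(l)}|+|\zeta^{(l)}|\le|\xi^{(l)}|+C_2/\sqrt M
\]
for an absolute constant $C_2$. If $|\xi^{(l)}|\ge C_2/\sqrt M$, then $|\zeta^{(l)}|\le2|\xi^{(l)}|$. Otherwise $|x^{(l)}|\le2C_2/(\varsigma\sqrt M)$. This is at most $r_0$ for large $M$, and then $|\zeta^{(l)}|\le2C_2\vartheta/(\varsigma\sqrt M)$. Each block of $\zeta$ therefore has norm at most $2\|\xi\|+2C_2\vartheta/\varsigma$, which is at most $3\varsigma/8$ for small $\vartheta$. Taking the inner product of the $i$th block of $\xi$ with $a_i$ verifies the hypothesis of the Claim with $\varsigma'=\varsigma$. This proves \eqref{eq:barrier}.

\emph{Case (b).} Add scalar variables $x_\circ$ and $p_\circ$. Constrain $(x,x_\circ)$ to the sphere of radius $R_0$, where $R_0\ge C_3\sqrt n$ for a large absolute constant $C_3$. Consider
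\begin{equation}
\hat F=\hat f(x,y)+x_\circ p_\circ-\tfrac A2p_\circ^2-\varsigma R_0x_\circ, \label{eq:Fb}
\end{equation}
started at $x=0$, $x_\circ=R_0$, $y=0$, $p_\circ=R_0/A$. By \eqref{eq:hatphi}, its value function on the sphere is within $Cn$ of $R_0^2/(2A)-\varsigma R_0x_\circ$. So both initial gaps are at most $Cn$. The normal space of the sphere is spanned by $(x,x_\circ)$. Hence every subgradient has the form
\[
\xi=\big(\varsigma'x+\nabla_pI/A,\ \ \varsigma'x_\circ-\varsigma R_0\big),\qquad \varsigma'\in\R.
\]
Suppose $\|\xi\|\le\varsigma/8$. The second component gives $|\varsigma'|\ge\varsigma/2$. The first then gives $\|x\|\le C\sqrt n\le\frac12\min\{R,R_0\}$. Thus $|x_\circ|\ge0.8R_0$, and the second component gives $|\varsigma'|\le2\varsigma$. The Claim again proves \eqref{eq:barrier}.

\subsection{The oracle reveals one hidden vector at a time}
Fix $\pi\in(0,1]$. At call $t$ the oracle draws an independent $B_t\sim\mathrm{Bernoulli}(\pi)$. It finds the largest $i$ with $\bar w_{iK}>1$, if there is one, and multiplies the gradient of the $i$th output term by $B_t/\pi$. All other terms are differentiated exactly. This oracle is unbiased, and its variance is at most $C(1/\pi-1)$. Only the dual gradient is noisy.

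Order the hidden vectors as
\begin{equation}
b_{10},\ldots,b_{1K},\,a_1,\ b_{20},\ldots,b_{2K},\,a_2,\ \ldots,\ a_n. \label{eq:order}
\end{equation}
Let $J_0=0$ and $J_t=J_{t-1}+1$, except that $J_t=J_{t-1}$ when vector number $J_{t-1}+1$ is some $a_i$ and $B_t=0$. Stop the count at $n(K+2)$. The sequence $(J_t)$ depends only on the Bernoulli variables. Call query $t$ \emph{quiet} if every hidden vector with number greater than $J_{t-1}$ has inner product at most $1/(4K^{3/2})$ in absolute value with its block of $(\Pi(p),\Pi(q))$.

Every term of $E$ or $I$ involves either the first vector alone or two consecutive vectors of \eqref{eq:order}. A term of the second kind vanishes near the query when both inner products are this small. So the answer to a quiet query involves only the first $J_{t-1}+1$ vectors. Suppose the last of these is $a_i$ and $B_t=0$. Then the $i$th output term either has zero gradient or is the one that the oracle deletes. In all cases, the answer to a quiet query is a function of the query, the Bernoulli variables, and the first $J_t$ vectors.

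Fix the Bernoulli variables and the algorithm's random seed. Consider the simulated run in which each of the $Q$ queries is answered by that function. In this run, query $t$ is independent of the vectors numbered above $J_{t-1}$. If $J_Q<n(K+2)$, the output is independent of $a_n$. For a hidden vector $a$ independent of $v$, Hoeffding's inequality gives $\Pr(|\inner av|>\delta\|v\|)\le2\exp(-M\delta^2/2)$. Take $M\ge CR^2K^3\log(nK(Q+2))$. By a union bound, with probability at least $7/8$ both of the following hold:
\begin{itemize}
\item all simulated queries are quiet;
\item if $J_Q<n(K+2)$, the simulated output violates the conclusion of \eqref{eq:barrier}.
\end{itemize}
On this event the real and simulated runs coincide, by induction on $t$.

Reaching $J_Q=n(K+2)$ requires more than $nK$ calls and at least $n$ successes among $B_1,\ldots,B_Q$. Suppose
\begin{equation}
Q\le\frac n{16}\Big(K+\frac1\pi\Big). \label{eq:Q}
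\end{equation}
Then $Q\le nK$ or $Q\le n/(8\pi)$. By Markov's inequality, $J_Q<n(K+2)$ with probability at least $7/8$. Hence the output has $\cS>\varsigma/8$ with probability at least $3/4$.

\subsection{Rescaling}
Let $\Lambda_0=(\rho+L/4)/(1/A-\varsigma)$ in case (a), and $\Lambda_0=\kappa L/32$ in case (b). In both cases $\Lambda_0=\Theta(\Lambda)$ and $\Lambda_0\le\kappa L/32$. Define $\nu,r_x,r_y$ by
\[
\frac\varsigma8\sqrt{\nu\Lambda_0}=2\epsilon,\qquad \frac\nu{r_x^2}=\Lambda_0,\qquad \frac\nu{r_y^2}=2\mu.
\]
Multiply primal variables by $r_x$, dual variables by $r_y$, and function values by $\nu$. The residual $\varsigma/8$ becomes $2\epsilon$. Choose
\[
n=\lfloor c\Delta/\nu\rfloor\ge1,\qquad K=\lfloor c\sqrt\kappa\rfloor\ge2,\qquad 1/\pi=1+c\sigma^2/(\mu\nu).
\]

In case (a), the subdifferential of $\psi+\frac\rho2(\cdot)^2$ is monotone, hence differentiable almost everywhere. Its derivative is smaller than $\vartheta\Lambda_0$ at some interior point $s_0$, since otherwise this function would be strongly convex. Therefore
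\[
\hat\psi(r):=\nu^{-1}\Big[\psi(s_0+r_xr)-\psi(s_0)-\psi'(s_0)r_xr+\tfrac\rho2r_x^2r^2\Big]
\]
has the properties required in \eqref{eq:Fa}. With $x_0=s_0\mathbf 1$, set
\[
f(x,y)=\nu\hat f\Big(\frac{x-x_0}{r_x},\frac y{r_y}\Big)-\frac L8\|x-x_0\|^2-\psi'(s_0)\inner{\mathbf 1}{x-x_0}.
\]
Then $f+g$ is the rescaled function \eqref{eq:Fa}, up to an additive constant. In case (b), take $R_0=1/r_x$ and let $f$ be the rescaled function \eqref{eq:Fb}. Since $\Delta\le\kappa L$, we have $R_0^2=\Lambda_0/\nu\ge C_3^2n$ when the constant in $n$ is small.

By \eqref{eq:curv}, $f(x,\cdot)$ is $\mu$-strongly concave. The $xx$, $xy$ and $yy$ blocks of the Hessian of $f$ have norms at most $L/4$, $\sqrt{2\mu\Lambda_0}\le L/4$ and $2\mu(2A+11K^2)\le L/2$, respectively. So $f$ is $L$-smooth. The initial gaps are at most $Cn\nu\le\Delta$, and the variance is at most $C\mu\nu(1/\pi-1)\le\sigma^2$. The initial point and the regularizers do not depend on the hidden vectors.

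Under \eqref{eq:Q} we have $\E\,\cS(\hat x)\ge\frac32\epsilon$ on average over the hidden vectors, and hence for some choice of them. The right side of \eqref{eq:Q} is at least $c\frac{\Lambda\Delta}{\epsilon^2}\big(\sqrt\kappa+\frac{\Lambda\sigma^2}{\mu\epsilon^2}\big)$. \qed

\section{Proof of Proposition~\ref{prop:nomom}}
In this proof subscripts denote coordinates. With the convention $x_0=1$, consider
\[
\hat F(x,y)=\sum_{i=1}^n\Big[y_i(x_{i-1}-x_i)-\tfrac12y_i^2+\tfrac14x_i-x_i^2\Big],\qquad x\in[0,1]^n,
\]
started at the origin. Both initial gaps are at most $Cn$. If $x_n<1$, let $i$ be the first index with $x_i<1$. The $i$th partial derivative of $\max_y\hat F$ is then at most $-\frac34$, so $\cS\ge\frac34$.

Rescale with $\nu/r_y^2=\mu$, $2\nu/r_x^2=\rho+L/4$, $\nu=C\epsilon^2/\Lambda$ and $n=\lfloor c\Delta/\nu\rfloor$. Let $g$ be the indicator of the cube plus $-\frac\rho2\|x\|^2$, and put the remaining terms in $f$. Assumption~\ref{as} holds.

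We follow the iterates in normalized units. Suppose that the coordinates $x_i,\ldots,x_n$ have been zero in all iterations so far. Then $y_{i+1},\ldots,y_n$ are zero, and so are the corresponding coordinates of the momentum and the anchor. Since $\eta_x\rho<1$, the next descent step keeps $x_{i+1},\ldots,x_n$ at zero, and it keeps $x_i$ at zero unless $y_i>\frac14$. The coordinate $y_i$ is zero until $x_{i-1}$ moves, and afterwards it grows by at most $\mu\eta_y\le2/\kappa$ per iteration. Each coordinate therefore takes at least $\kappa/8$ further iterations to move. In total, $n\kappa/8=\Omega(\kappa\Lambda\Delta\epsilon^{-2})$ iterations are needed. \qed

\section{Proof of Theorem~\ref{thm:quad}}
Let $D=n(K+2)$, $x\in([0,1]^M)^n$ and $y\in\R^{2D}$. Take unit vectors $a_i\in\R^M$ and orthonormal vectors $b_{ij}\in\R^{2D}$. Put $u_0=1$, $u_i=\inner{a_i}{x_i}$ and $w_{ij}=c_j\inner{b_{ij}}y$, with $c_j$ as before. Define
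\[
\hat f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\sum_{i=1}^n\Big[u_{i-1}w_{i0}-u_iw_{iK}-2u_i^2-\frac K2\sum_{j<K}(w_{ij}-w_{i,j+1})^2\Big].
\]

\emph{The value function.} Let $H$ be the matrix of the quadratic form $\sum_jw_j^2/c_j^2+K\sum_j(w_j-w_{j+1})^2$. Write $h_0=(H^{-1})_{00}=(H^{-1})_{KK}$ and $h_1=(H^{-1})_{0K}$. With $\tau_j=K(w_j-w_{j+1})$, the vector $Hw$ is supported on coordinate $0$ exactly when $\tau_{K-1}=w_K$ and $\tau_{j-1}=\tau_j+w_j/K$ for $0<j<K$. That coordinate equals $w_0+\tau_0$. Starting from $w_K=1$, the backward recursion used in the Claim gives $1\le w_0,\tau_0\le\exp(2)$. Hence $h_0\le1$ and $1/15\le h_1\le1$. Maximizing over $y$ gives
\[
\hat\Phi(x)=\tfrac12\|x\|^2+\sum_{i=1}^n\Big[\tfrac{h_0}2(u_{i-1}^2+u_i^2)-h_1u_{i-1}u_i-2u_i^2\Big].
\]

\emph{The resisting oracle.} Suppose the algorithm starts at the origin and makes fewer than $D$ calls. Regard its output as one more query, repeated until there are $D$ queries. After query $t$, choose the $t$th vector in the order \eqref{eq:order} orthogonal to the relevant parts of the first $t$ queries. All later vectors will also be orthogonal to these queries. So answer $t$ depends only on the first $t$ vectors, and the answers are consistent with the final function. The output has $u_n=0$.

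When $a_i$ is chosen, it must be orthogonal to a subspace of $\R^M$ of dimension at most $D$. Some coordinate vector $\mathbf e_{l_i}$ has squared projection at most $D/M$ on that subspace. We can therefore arrange $\|a_i-\mathbf e_{l_i}\|\le\delta:=2\sqrt{D/M}$. Take $M=CnD$, so that $\delta\le c/\sqrt n$.

\emph{The residual.} Let $\hat\Phi_0$ and $\cS_0$ be the value function and the residual obtained by replacing each $a_i$ by $\mathbf e_{l_i}$. Then $\|\nabla\hat\Phi-\nabla\hat\Phi_0\|\le C\delta(1+\|x\|)$. Every coordinate other than the $n$ selected ones contributes its square to $\cS_0^2$. So $\|x\|\le\sqrt n+\cS_0(x)$ on the cube.

Let $x$ be a feasible output. If some selected coordinate is below $1$, the partial derivative of $\hat\Phi_0$ in the first such coordinate is at most $-h_1$, and so $\cS_0\ge1/15$. Otherwise $u_n=0$ forces $\|x\|\ge1/\delta$, and so $\cS_0\ge1$. In both cases,
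\[
\cS(x)\ge\cS_0-C\delta(1+\sqrt n+\cS_0)\ge1/30.
\]
On the cube we have $\|u\|\le\sqrt n+\delta\|x\|$. Hence $\hat\Phi\ge-Cn$, and both initial gaps are at most $Cn$.

Finally, rescale with $\nu/r_y^2=\mu$, $\nu/r_x^2=cL$, $\nu=C\epsilon^2/L$, $n=\lfloor c\Delta/\nu\rfloor$ and $K=\lfloor c\sqrt\kappa\rfloor$. Assumption~\ref{as} holds, the output has $\cS>\epsilon$, and $D=\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$. \qed

\end{document}
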